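# Root-T Inference for Generalized Hierarchical Models with and without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized hierarchical time series model of Dong, Gao, Peng and Yan (2023). Their limit theorem assumes strong mixing at a polynomial rate and leaves a bias in the index estimate. We construct index estimators that are root-$T$ normal, with no asymptotic bias, in two settings. In the first, the errors are martingale differences and the data are only stationary and ergodic, with an absolutely continuous conditional law for the regressors. No mixing is needed, and for deep hierarchical links the required smoothness does not depend on the number of indices. In the second, the errors may be serially correlated, and the strong mixing condition is the one needed for a sample mean. We also obtain a joint limit law with the link estimate and feasible confidence intervals. Impossibility results show that absolute continuity cannot be dropped and that the mixing exponent cannot be lowered.

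## 1 Introduction

Hierarchical index structures are a standard explanation of why neural networks can escape the curse of dimensionality (Bauer and Kohler, 2019). Dong, Gao, Peng and Yan (2023; DGPY hereafter) study inference from time series in the model

$$y_t=f_\star(z_{1t}^\top\theta_{\star1},\ldots,z_{rt}^\top\theta_{\star r})+\varepsilon_t=f_\star(z_t\theta_\star)+\varepsilon_t,\qquad 1\le t\le T. \tag{1.1}$$

Here $z_t=\operatorname{diag}\{z_{1t}^\top,\ldots,z_{rt}^\top\}$ is $r\times d$, the link $f_\star$ is unknown and $p$-smooth, and each $\theta_{\star j}$ is a unit vector with a positive first entry.

Their Theorem 3.1 states joint normality of the index and link estimates. It assumes $2+\nu$ error moments and $\sum_k\alpha(k)^{\nu/(2+\nu)}<\infty$. The index estimate has a bias of order $h^p+2^{-m}$, where $h$ is the cell width and $m$ governs the network depth. Inference therefore needs $Th^{2p}\to0$ and $Th^r\to\infty$, which forces $p>r/2$.

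The stated covariance also needs correcting. It is nonsingular, whereas unit vectors satisfy $\theta_{\star j}^\top(\hat\theta_j-\theta_{\star j})=-\|\hat\theta_j-\theta_{\star j}\|^2/2$. We use none of their limit results.

Other root-$T$ results for unknown links with stationary data assume independent observations (Ichimura, 1993; Dalalyan et al., 2008) or a rate of mixing (Chen and Shen, 1998; du Roy de Chaumaray et al., 2021). Debiased machine learning for time series combines accuracy conditions on the nuisance estimates with $\beta$-mixing or high-level stability conditions (Semenova et al., 2023; Ballinari and Wehrli, 2024; Ciganovic et al., 2026). Lin et al. (2023) allow general sequential dependence in partially linear models, but their method uses the conditional law of the regressor of interest. Without mixing, there is theory for parametric regression (Robinson and Hidalgo, 1997) and for kernel regression (Laïb and Louani, 2010).

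We know of no root-$T$ result for (1.1) under ergodicity without a rate. The difficulty is that sample averages of the regressors may converge arbitrarily slowly, so Neyman orthogonality does not remove the error in the estimated link.

This paper makes four contributions.

1. With martingale difference errors, we prove root-$T$ normality without mixing. Two error moments suffice, and the regressors may have long memory.
2. With serially correlated errors, we prove it under the quantile condition of Doukhan, Massart and Rio (1994), which is weaker than the mixing condition of DGPY. In both settings the design density need not be smooth, and the index estimate does not depend on $h$.
3. In the first setting, we replace $p>r/2$ by $p>r^*/2$ when the link is composed of functions of at most $r^*$ arguments.
4. We show that the two dependence conditions cannot be relaxed in the ways just described, whatever the estimator.

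Several ideas are borrowed. Balancing weights for independent data are studied by Hirshberg and Wager (2021), and predictable debiasing weights by Deshpande et al. (2018). That online residuals balance their features along every path is the principle behind defensive forecasting (Vovk et al., 2005) and gradient equilibrium (Angelopoulos et al., 2025). Gaps between sample blocks follow Semenova et al. (2023), and discretizing preliminary estimates is Le Cam's device.

Section 2 designs the weights, and Section 3 gives the estimators and the main theorem. Section 4 contains extensions, and Section 5 concludes. Appendix A states preliminary lemmas, and Appendix B contains the proofs.

**Symbols & basic operations** — We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $A^+$ for the Moore–Penrose inverse, and $[s]_B$ for $s$ clipped to $[-B,B]$. Positive constants $C$ and $\kappa$ may change from line to line. Let $P_{\mathcal S}Y=|\mathcal S|^{-1}\sum_{t\in\mathcal S}Y_t$, with $P_T$ for $\mathcal S=\{1,\ldots,T\}$. The symbol $P$ integrates over the marginal law of $(z_t,\varepsilon_t)$, holding estimated quantities fixed.

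Let $\mathcal F_t=\sigma\{(z_s,\varepsilon_s):s\le t\}$, and let $\alpha(k)$ be the strong mixing coefficients, with $\alpha(0)=1$. Put

$$Q_Y(v)=\inf\{s\ge0:\Pr(\|Y\|>s)\le v\},\qquad \Lambda(Y)=\sum_{k\ge0}\int_0^{\alpha(k)}Q_Y(v)^2\,dv .$$

**Indices & trimming** — Let $\Theta=\{\theta:\|\theta_j\|=1,\ \theta_{j,1}\ge0,\ j\le r\}$, $\Xi_\theta=\operatorname{diag}\{\theta_j\theta_j^\top\}$ and $x_t=z_t\theta_\star$. Fix $0<a\le R$ and set

$$\mathbb W=[-a,a]^r,\qquad J_t=I(\|z_t\|\le R),\qquad I_t(\theta)=J_t\,I(z_t\theta\in\mathbb W).$$

The norms $\|g\|_2$ and $\|g\|_\infty$ are taken on $\mathbb W$ with Lebesgue measure. Let $\phi_\theta$ be the density of the measure $A\mapsto E[I_1(\theta)I(z_1\theta\in A)]$. Let $m_\theta(x)$ and $\sigma^2_\theta(x)$ be the means of $z_1$ and $\varepsilon_1^2$ given $z_1\theta=x$ and $J_1=1$. A subscript $\star$ abbreviates $\theta_\star$.

## 2 Weights via Multiscale Polynomials

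### 2.1 Basic Definitions

**Definition 2.1 (Smoothness).** Let $p=\vartheta+s$, with an integer $\vartheta\ge1$ and $0<s\le1$. The class $\mathscr H$ consists of functions on $[-R,R]^r$ whose derivatives of order at most $\vartheta$ are bounded by $\mathscr C$, and whose derivatives of order $\vartheta$ are $s$-Hölder with constant $\mathscr C$.

**Assumption 1.** $f_\star\in\mathscr H$ and $p>r/2$.

**Definition 2.2 (Features).** Partition $\mathbb W$ into $2^{lr}$ equal cubes, called the cubes of level $l$. Let $\mathbb V_l$ be the space of functions that are polynomials of degree at most $\vartheta$ on each cube and vanish outside $\mathbb W$. Let $\psi_l$ list a cube-by-cube orthonormal basis, and let $\Pi_l$ be the $L^2$ projection on $\mathbb V_l$. Fix $\tau\in(r/2,p)$, take $2^L\asymp T^{1/(\tau+p)}$, and define

$$\Phi(x)=\big(2^{-\tau l}\psi_l(x)\big)_{l=0}^L .$$

The ReLU network of DGPY approximates such piecewise polynomials. We use them directly. By equivalence of norms on polynomials, every $v\in\mathbb V_l$ and every level-$l$ cube $U$ satisfy

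$$\sup_U v^2\le \frac C{|U|}\int_Uv^2,\qquad \frac1{|U|}\le\|\psi_l(x)\|^2\le \frac C{|U|}\quad(x\in U). \tag{2.1}$$

The choice of $L$ gives

$$2^{-Lp}=o(T^{-1/2}),\qquad 2^{Lr/2}\le2^{L\tau}=O(T^{1/2-\kappa}). \tag{2.2}$$

**Lemma 2.1.** We have $\|\Phi(x)\|\le C$. If $g\in\mathscr H-\mathscr H$ and $\|g\|_\infty\le\rho\le1$, then $\|g-\beta^\top\Phi\|_\infty\le C2^{-Lp}$ for some $\beta$ with $\|\beta\|\le C\rho^{1-\tau/p}$.

### 2.2 The Design

Fix $C_0>1$. Put $n=\lfloor T/\log^2T\rfloor$ and $K=\lceil C_0^2\log T\rceil$. The first $n$ observations are reserved for a pilot. Define the blocks

$$\mathcal T_k=((2k+2)n,(2k+3)n]\quad(0\le k<K),\qquad \mathcal T=((2K+2)n,T].$$

Then $|\mathcal T|/T\to1$.

Let $G:\mathbb W\to[-\mathscr C,\mathscr C]^r$ be constant on level-$L$ cubes. It will estimate $\nabla f_\star$. For $\theta\in\Theta$, put $w_t(\theta)=I_t(\theta)z_t^\top G(z_t\theta)$, whose entries are bounded by $B=R\mathscr C$.

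We turn $w_t(\theta)$ into weights $\gamma_t(\theta)\in\mathbb R^d$ one coordinate at a time, so in this subsection both are scalars. Inside $P$ or $P_{\mathcal S}$, functions on $\mathbb W$ are evaluated at $z_t\theta$.

**Online weights** — Fix $\eta\in(0,1]$. Starting from $D=0$, compute for $t\in\mathcal T$

$$c_t(x)=[\eta D_{t-1}^\top\Phi(x)]_B,\qquad \gamma_t=w_t-I_t(\theta)c_t(z_t\theta),\qquad D_t=D_{t-1}+\gamma_t\Phi(z_t\theta). \tag{2.3}$$

**Lemma 2.2.** Along every sample path,

$$\max_t\|D_t\|\le C\sqrt{T/\eta},\qquad P_{\mathcal T}[\gamma_tc_t]\ge-C\eta,\qquad \|c_{t+1}-c_t\|_\infty\le C\eta .$$

These weights use recent regressors, which can be correlated with the current error when the errors are not martingale differences. That case needs a second construction.

**Blockwise weights** — Give $\mathbb V_L$ the Hilbert norm $\|v\|_*=\|\int v\Phi\|$. Put $\varrho=1-C_0^{-2}$ and

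$$\mathcal B_k=\Big\{v\in\mathbb V_L:\ |U|^{-1}\textstyle\int_Uv^2\le (BC_0\varrho^k)^2\text{ for every level-}L\text{ cube }U\Big\}.$$

Start from $c^{(0)}=0$. For $0\le k<K$, let $v_k$ be the $\|\cdot\|_*$-projection on $\mathcal B_k$ of

$$\hat e_k(x)=\psi_L(x)^\top P_{\mathcal T_k}\big[(w-I(\theta)c^{(k)})\psi_L\big],$$

and set $c^{(k+1)}=c^{(k)}+v_k/C_0$. Finally, put $\hat c=c^{(K)}$ and $\gamma_t=w_t-I_t(\theta)\hat c(z_t\theta)$ for $t\in\mathcal T$.

**Lemma 2.3.** Suppose $C_0^{-1}\le\phi_\theta\le C_0$ on $\mathbb W$. Let $\hat\mu_\theta$ be the relevant coordinate of $m_\theta^\top G$, and put

$$e_k=\Pi_L[(\hat\mu_\theta-c^{(k)})\phi_\theta],\qquad \xi_k=(P_{\mathcal T_k}-P)[(w-I(\theta)c^{(k)})\Phi].$$

Then $\max_k\|c^{(k)}\|_\infty\le C$ and

$$2^{-\tau L}\|e_K\|_2\le\|P[\gamma\Phi]\|\le C/T+\sum_{k<K}\|\xi_k\| .$$

## 3 Estimation and Limit Theory

The estimators are computed in three steps. All minimizers are chosen measurably.

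*Step 1 (pilot).* Let $(\tilde\theta,\tilde f)$ minimize $n^{-1}\sum_{t\le n}J_t[y_t-f(z_t\theta)]^2$ over $\Theta\times\mathscr H$. Put $\iota=n^{-1/(2d+3)}$, and let $\mathcal C$ contain the pairs whose criterion is within $\iota$ of the minimum. Define the observable radius

$$\hat\rho=\min\Big\{1,\ \iota+\sup_{(\theta,f)\in\mathcal C}\big(\|\theta-\tilde\theta\|+\|f-\tilde f\|_\infty\big)\Big\}.$$

Let $G$ be the average of $\nabla\tilde f$ on each level-$L$ cube, and take $\eta=\hat\rho^{1-\tau/p}$.

*Step 2 (index).* For an interval $\mathcal S\subseteq\mathcal T$, define

$$\mathcal M_{\mathcal S}(\theta)=\theta+\big(P_{\mathcal T}[\gamma(\theta)\gamma(\theta)^\top]+\Xi_\theta\big)^+P_{\mathcal S}\big[\gamma_t(\theta)\{y_t-\tilde f(z_t\theta)\}\big].$$

Let $\Theta_i$ be a maximal $2^{-i}$-separated subset of $\Theta$. Put $i_0=\lfloor\log_2(1/\hat\rho)\rfloor$ and $i_1=\lceil\log_2\sqrt T\rceil$. Let $\theta^{(i_0)}$ be the point of $\Theta_{i_0}$ nearest to $\tilde\theta$, and let $\theta^{(i+1)}$ be the point of $\Theta_{i+1}$ nearest to $\mathcal M_{\mathcal T}(\theta^{(i)})$. Write $\check\theta=\theta^{(i_1)}$. The estimator $\hat\theta$ is the point of $\Theta$ nearest to $\mathcal M_{\mathcal T}(\check\theta)$.

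*Step 3 (link).* Choose a level $l$, with cell width $h=2a2^{-l}$. Let $\hat f$ be the minimum-norm minimizer of $\sum_{t\le T}I_t(\check\theta)[y_t-v(z_t\check\theta)]^2$ over $v\in\mathbb V_l$.

To state the conditions, define

$$u_t=I_t(\theta_\star)\{z_t-m_\star(x_t)\}^\top\nabla f_\star(x_t),\qquad \Sigma=E[u_1u_1^\top].$$

**Assumption 2.**

1. $E[\varepsilon_1|z_1]=0$ and $E\varepsilon_1^2<\infty$. If $(\theta,f)\in\Theta\times\mathscr H$ and $f(z_1\theta)=f_\star(x_1)$ almost surely on $\{J_1=1\}$, then $\theta=\theta_\star$.
2. For $\theta$ near $\theta_\star$, the density $\phi_\theta$ exists and $C_0^{-1}\le\phi_\theta\le C_0$ on $\mathbb W$. The maps $\theta\mapsto\phi_\theta,\ \phi_\theta m_\theta,\ \phi_\theta\sigma_\theta^2$ are continuous at $\theta_\star$ in $L^1(\mathbb W)$.
3. $\Sigma$ has rank $d-r$.

Parts 1 and 3 are global and local identification with an unknown link. Since $\Xi_\star u_t=0$, the rank $d-r$ is the largest possible. The continuity in part 2 is automatic if the distinct regressors have a joint density, because invertible linear changes of variables act continuously on $L^1$. None of these functions needs to be continuous in $x$.

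**Assumption 3.** The process $\{(z_t,\varepsilon_t)\}_{t\in\mathbb Z}$ is strictly stationary and satisfies one of the following.

- **(E)** It is ergodic and $E[\varepsilon_1|\mathcal F_0,z_1]=0$. For some $k_0\ge1$, the law of $z_{k_0}$ given $\mathcal F_0$ is almost surely absolutely continuous with respect to the law of $z_1$.
- **(M)** $\Lambda(1+|\varepsilon_1|)<\infty$.

For the last part of (E), a conditional Lebesgue density of the distinct regressors suffices. Thus (E) covers ergodic nonlinear autoregressions whose innovations have a density. It also covers stationary fractionally integrated Gaussian regressors with long memory, which are not strongly mixing. By Hölder's inequality, (M) holds whenever $E|\varepsilon_1|^{2+\nu}<\infty$ and $\sum_k\alpha(k)^{\nu/(2+\nu)}<\infty$.

**Lemma 3.1.** Under Assumptions 1–3, $\|\tilde\theta-\theta_\star\|+\|\tilde f-f_\star\|_\infty\le\hat\rho$ with probability tending to one. Moreover, $\hat\rho=o_P(1)$ and $\|G-\nabla f_\star\|_\infty=o_P(1)$. Under (M), $\hat\rho=O_P(T^{-\kappa})$.

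Under (E), the lemma gives no rate for the pilot. The main theorem does not need one.

**Theorem 3.1.** Let Assumptions 1–3 hold. Use the online weights under (E) and the blockwise weights under (M). Put $\Omega=\sum_{k\in\mathbb Z}E[\varepsilon_0\varepsilon_ku_0u_k^\top]$ and $V=\Sigma^+\Omega\Sigma^+$.

1. As $T\to\infty$,
$$\sqrt T(\hat\theta-\theta_\star)=\Sigma^+\frac1{\sqrt T}\sum_{t=1}^Tu_t\varepsilon_t+o_P(1)\to_DN(0,V).$$

2. Suppose also that $(h,Th^r)\to(0,\infty)$ and $\sigma_\star^2>0$ almost everywhere on $\mathbb W$. Under (M), suppose that $\Pr(x_s=x_t)=0$ for $s\ne t$. Put
$$s_T^2(x)=\frac{\sigma_\star^2(x)\|\psi_l(x)\|^2}{T\phi_\star(x)}.$$
There are nonrandom sets $\mathbb W_T\subseteq\mathbb W$ with $|\mathbb W\setminus\mathbb W_T|\to0$, and random terms with $|c_{\rm bias}(x)|\le Ch^p$, such that along every sequence of points $x\in\mathbb W_T$,
$$\begin{pmatrix}\sqrt T(\hat\theta-\theta_\star)\\ \{\hat f(x)-f_\star(x)-c_{\rm bias}(x)\}/s_T(x)\end{pmatrix}\to_DN\big(0,\operatorname{diag}\{V,1\}\big).$$

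Under (E) with constant conditional variance $\sigma_\varepsilon^2$, we get $V=\sigma_\varepsilon^2\Sigma^+$. This is the familiar covariance of trimmed semiparametric least squares with independent data, so the memory of the regressors costs nothing to first order. By (2.1), the link is estimated at rate $\sqrt{Th^r}$. Theorem 4.2 shows that the exceptional set in part 2 cannot be removed.

Inference needs no estimate of $\Omega$. Following Ibragimov and Müller (2010), split $\mathcal T$ into a fixed number $M\ge2$ of consecutive intervals $\mathcal S_j$ whose lengths differ by at most one. For $\ell\in\mathbb R^d$, let $\hat s^2$ be the sample variance, with divisor $M-1$, of the numbers $\ell^\top\mathcal M_{\mathcal S_j}(\check\theta)$.

**Corollary 3.1.** Under the conditions of Theorem 3.1.1, if $\ell^\top V\ell>0$, then $\sqrt M\,\ell^\top(\hat\theta-\theta_\star)/\hat s\to_Dt_{M-1}$.

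## 4 Extensions

**Deep Hierarchies** — When $r$ is large, the condition $p>r/2$ is restrictive. Under (E), only the size of the link class matters.

**Theorem 4.1.** Replace Assumption 1 by the following: $f_\star$ belongs to a known compact set $\mathscr H\subset C^1([-R,R]^r)$ whose $\epsilon$-entropy in the uniform norm is $O(\epsilon^{-\varkappa})$, with $0<\varkappa<2$. Under Assumptions 2 and 3(E), Theorem 3.1.1 and Corollary 3.1 hold for the modified online weights defined in the proof.

For example, fix an architecture of sums, bounded linear maps and compositions, as in Bauer and Kohler (2019). Let each nonlinear component have at most $r^*$ arguments and range over a Hölder ball with $p>\max\{1,r^*/2\}$. The link depends on its components continuously in $C^1$, and in a Lipschitz way in the uniform norm. The entropy bound of Kolmogorov and Tikhomirov (1959) then gives $\varkappa=r^*/p<2$, for every $r$ and every fixed depth.

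**Limits of the Conditions** — In the next theorem, every group has two regressors, the regressors are marginally uniform on $[-1,1]^d$, and $R=2$, $a=1/2$, $\mathscr C\ge3$. All the models satisfy Assumptions 1 and 2.

**Theorem 4.2.**

1. Let $r=1$, and let $\rho_T\to0$ be any positive sequence. There is a stationary ergodic regressor process, independent of i.i.d. $N(0,1)$ errors, such that every estimator fails to be $O_P(\rho_T)$-consistent for $\theta_\star$ at some $(\theta_\star,f_\star)$ with $f_\star$ analytic.
2. Let $r=1$, $\nu>0$ and $0<b<(2+\nu)/\nu$. Every estimator fails to be root-$T$ consistent in some stationary model with $f_\star(x)=x$, $E[|\varepsilon_1|^{2+\nu}|z_1]\le C$ and $\alpha(k)\le Ck^{-b}$.
3. Let $r=2$ and $b>1$. There are a model with $\alpha(k)\le Ck^{-b}$ and a sequence $h$, satisfying all conditions of Theorem 3.1, such that $\hat f(0)=0$ with probability tending to one.

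Part 1 shows that absolute continuity cannot be deleted from (E). Part 2 identifies the critical mixing exponent, since (M) holds for $b>(2+\nu)/\nu$. Part 3 shows that no polynomial mixing rate guarantees normality of $\hat f$ at every point.

## 5 Concluding Discussion

With martingale difference errors, root-$T$ inference in (1.1) needs no quantitative restriction on the memory of the regressors. With general errors, it needs only the mixing condition used for a sample mean.

The results concern new estimators, and we make no claim about the joint least squares estimator of DGPY. The procedure takes $\mathscr H$ and $C_0$ as known, and the user chooses between the two types of weights. Step 1 is a global optimization. Computation and finite-sample performance are not studied here.

## Appendix A: Preliminary Lemmas

**Lemma A1** (Merlevède, Peligrad and Utev, 1997, Lemma 2). Let $X$ and $Y$ be square integrable with values in a separable Hilbert space, and let $\alpha$ be the strong mixing coefficient between them. With an absolute constant $C$,

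$$|E\langle X,Y\rangle-\langle EX,EY\rangle|\le C\int_0^\alpha Q_XQ_Y .$$

Summing over lags gives, for $Y_t=Y(z_t,\varepsilon_t)$ and any interval $\mathcal S$,

$$E\|(P_{\mathcal S}-P)Y\|^2\le C\Lambda(Y)/|\mathcal S|. \tag{A.1}$$

Condition (M) implies $\sum_k\alpha(k)<\infty$. Hence it implies ergodicity and $\alpha(n)\le C/n$.

**Lemma A2.** Assume (M). Let $A_t=A(z_t,\varepsilon_t)$ be matrices with $\|A_t\|\le C2^{Lr/2}(1+|\varepsilon_t|)$. Let $\mathcal S$ be an interval with $|\mathcal S|\ge n$, and let $\beta$ be $\mathcal F_{\min\mathcal S-n}$-measurable with $\|\beta\|\le C$. Put $\zeta=(2^{Lr}/n)^{1/2}=O(T^{-\kappa})$. Then

$$\Pr\big(\|(P_{\mathcal S}-P)[A\beta]\|>\lambda\big)\le\frac C{\lambda^2}\Big(\frac{E\Lambda(A\beta)}{|\mathcal S|}+\frac\zeta n\Big)+C\zeta,$$

where $\Lambda(A\beta)$ is computed with $\beta$ held fixed. Note that $\zeta/n=o(1/T)$.

**Lemma A3.** Assume (E), and let $Y_t=Y(z_t,\varepsilon_t)$ be bounded. There are stationary random functions $q_t^Y(z)$ such that $E[Y_tg(z_t)|\mathcal F_{t-k_0}]=P[gq_t^Y]$ for every bounded $\mathcal F_{t-k_0}$-measurable random function $g$. Moreover,

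$$E\,P\Big|\frac1k\sum_{t=1}^kq_t^Y-Eq_1^Y\Big|\to0\qquad(k\to\infty).$$

**Lemma A4.** Let Assumption 3 hold, and let $Y_t=Y(z_t,\varepsilon_t)$ be integrable. For each $T$, let $g_1,\ldots,g_N$ be nonrandom functions of $z$ with disjoint supports, where $|g_j|\le C$ and $N=o(T)$. Then $E\sum_j|(P_T-P)[Yg_j]|\to0$.

The next lemma adapts the method of McLeish (1974) to a condition of the type used by Dedecker and Rio (2000).

**Lemma A5.** Let $X_1,\ldots,X_T$ be a mean-zero triangular array adapted to $\mathcal F_t$, and let $v$ be a constant. Then $\sum_tX_t\to_DN(0,v)$ if

$$E\Big|\sum_tX_t^2-v\Big|\to0,\qquad\sum_tE[X_t^2(|X_t|\wedge1)]\to0,\qquad\sum_{s<t}E\big|X_sE[X_t|\mathcal F_s]\big|\to0 .$$

**Lemma A6.** Let Assumptions 1–3 hold. Let $\mathbb G_T\subset\bigcup_i\Theta_i$ be nonrandom, with $O(\log T)$ points and $\max_{\mathbb G_T}\|\theta-\theta_\star\|\to0$. Let $\mathcal S\subseteq\mathcal T$ be a nonrandom interval with $|\mathcal S|\asymp T$. Then:

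1. $\max_{\mathbb G_T}\|P_{\mathcal S}[\gamma_t(\theta)(f_\star-\tilde f)(z_t\theta)]\|=o_P(T^{-1/2})$.
2. $\max_{\mathbb G_T}P_{\mathcal T}\|\gamma(\theta)-u\|^2=o_P(1)$.
3. $\Pr(\|P_{\mathcal S}[\gamma(\theta)\varepsilon]\|>\lambda)\le C/(T\lambda^2)+CT^{-\kappa}$ for $\theta\in\mathbb G_T$ and $\lambda>0$.
4. $P_{\mathcal S}[\{\gamma(\theta_T)-u\}\varepsilon]=o_P(T^{-1/2})$ for nonrandom $\theta_T\in\mathbb G_T$.

## Appendix B: Proofs

**Proof of Lemma 2.1.** By (2.1), $\|\Phi\|^2\le C\sum_l2^{-(2\tau-r)l}\le C$. On each cube, $\Pi_l$ reproduces polynomials and is bounded in the uniform norm. Taylor's theorem therefore gives $\|g-\Pi_lg\|_\infty\le C2^{-lp}$.

Write $\Pi_Lg=\sum_{l\le L}(\Pi_l-\Pi_{l-1})g$ with $\Pi_{-1}=0$. The $l$th term lies in $\mathbb V_l$ and has $L^2$ norm at most $C\min(\rho,2^{-lp})$. Hence $\Pi_Lg=\beta^\top\Phi$ with

$$\|\beta\|^2\le C\sum_l4^{\tau l}\min(\rho^2,4^{-lp})\le C\rho^{2-2\tau/p}.\qquad\blacksquare$$

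**Proof of Lemma 2.2.** If $|w|\le B$, then $(w-[s]_B)(s-[s]_B)\le0$ for every $s$. With $\Psi(D)=\|D\|^2/2$, this gives

$$\Psi(D_t)\le\Psi(D_{t-1})+\eta^{-1}\gamma_tc_t(z_t\theta)+C. \tag{B.1}$$

Sum over $t$. The first claim follows from $|\gamma_tc_t|\le2B^2$, and the second from $\Psi\ge0$. The third holds because clipping is 1-Lipschitz and $\gamma_t$ and $\Phi$ are bounded. ∎

**Proof of Lemma 2.3.** By (2.1), $\|v_k\|_\infty\le C\varrho^k$, so the $c^{(k)}$ are uniformly bounded. The entries of $\Phi$ lie in $\mathbb V_L$. Hence

$$\|\hat e_k-e_k\|_*=\|\xi_k\|,\qquad \|P[\gamma\Phi]\|=\|e_K\|_*\ge2^{-\tau L}\|e_K\|_2.$$

Let $\delta_k$ be the $\|\cdot\|_*$-distance from $e_k$ to $\mathcal B_k$. Since $|\hat\mu_\theta\phi_\theta|\le BC_0$, we have $\delta_0=0$. Projection on a closed convex set is nonexpansive, so $\|v_k-e_k\|_*\le\delta_k+\|\xi_k\|$. Also,

$$e_{k+1}=(e_k-v_k)+\Pi_L[v_k(1-\phi_\theta/C_0)].$$

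The last term belongs to $\mathcal B_{k+1}$, because $0\le1-\phi_\theta/C_0\le\varrho$ and $\Pi_L$ is an $L^2$ contraction on each cube. Thus $\delta_{k+1}\le\delta_k+\|\xi_k\|$. Finally, elements of $\mathcal B_K$ have norm at most $C\varrho^K\le C/T$. ∎

**Proof of Lemma A2.** Put $\bar A=(P_{\mathcal S}-P)A$. By (A.1), $E\|\bar A\|^2\le C\zeta^2$, so $\Pr(\|\bar A\|^2>\zeta)\le C\zeta$.

Apply Lemma A1, with the Frobenius inner product, to $X=\beta\beta^\top$ and $Y=\bar A^\top\bar A\,I(\|\bar A\|^2\le\zeta)$. Since $\|X\|\le C$ and $\|Y\|\le\zeta$,

$$E\big[\|\bar A\beta\|^2I(\|\bar A\|^2\le\zeta)\big]\le E[\beta^\top(EY)\beta]+C\zeta\alpha(n).$$

For each fixed $\beta$, (A.1) gives $\beta^\top(EY)\beta\le C\Lambda(A\beta)/|\mathcal S|$. Markov's inequality completes the proof. ∎

**Proof of Lemma A3.** By (E), the random signed measure $A\mapsto E[Y_{k_0}I(z_{k_0}\in A)|\mathcal F_0]$ is absolutely continuous with respect to the law of $z_1$. Choose a jointly measurable density and shift it in time to define $q_t^Y$.

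For almost every $z$, the sequence $q_t^Y(z)$ is stationary and ergodic, and $E|q_t^Y(z)|\le\sup|Y|$. Apply the $L^1$ ergodic theorem for each such $z$, and then dominated convergence in $z$. ∎

**Proof of Lemma A4.** Since $\sum_j|g_j|\le C$, truncation reduces the problem to bounded $Y$. Under (M), apply (A.1) to the vector $(Yg_j)_j$. The Cauchy–Schwarz inequality then gives the bound $C\sqrt{N/T}$.

Under (E), the vectors $(Y_tg_j(z_t)-P[g_jq_t^Y])_j$ are bounded, have mean zero, and are orthogonal at lags of at least $k_0$. They also contribute at most $C\sqrt{N/T}$. The remainder is at most $CP|T^{-1}\sum_tq_t^Y-Eq_1^Y|$, and Lemma A3 applies. ∎

**Proof of Lemma A5.** Put $H_t=\sum_{s\le t}X_s^2$, $F_0=1$, and

$$F_t=\exp\Big\{\mathrm i\sum_{s\le t}X_s+\tfrac12\min(H_t,v+1)\Big\}.$$

Then $|F_t|\le C$ and $|F_t-F_{t-1}|\le C|X_t|$. The remainder $R_t=F_t-F_{t-1}-\mathrm iF_{t-1}X_t$ always satisfies $|R_t|\le CX_t^2$. On $\{H_T\le v+1\}$ the quadratic terms cancel, so $|R_t|\le CX_t^2(|X_t|\wedge1)$. Hence

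$$E\sum_t|R_t|\le o(1)+CE[H_TI(H_T>v+1)]\to0.$$

Since $EX_t=0$, we have $E[F_{t-1}X_t]=\sum_{s<t}E\{(F_s-F_{s-1})E[X_t|\mathcal F_s]\}$. The third condition now gives $EF_T\to1$. Because $H_T\to_Pv$, it follows that $E\exp(\mathrm i\sum_tX_t)\to e^{-v/2}$. Apply this to $\lambda X_t$ for each real $\lambda$. ∎

**Proof of Lemma 3.1.** Put $g_{\theta,f}(z)=I(\|z\|\le R)\{f(z\theta)-f_\star(z\theta_\star)\}$. We first show that, on $\Theta\times\mathscr H$,

$$\|\theta-\theta_\star\|+\|f-f_\star\|_2\le C(Pg_{\theta,f}^2)^{1/2}. \tag{B.2}$$

Suppose the bound for $\theta$ fails. Then there are pairs $(\theta_\star+\delta_i,f_i)$, with corresponding functions $g_i$, such that $Pg_i^2/\|\delta_i\|^2\to0$. By compactness, assume that the pairs converge in $\Theta\times C^1$ and that $\delta_i/\|\delta_i\|\to v$. Assumption 2 forces $\delta_i\to0$ and $f_i\to f_\star$ in $C^1(\mathbb W)$. The unit-norm constraints give $\Xi_\star v=0$.

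Uniformly on $\{I_1(\theta_\star)=1\}$,

$$g_i(z_1)=(f_i-f_\star)(x_1)+\delta_i^\top z_1^\top\nabla f_\star(x_1)+o(\|\delta_i\|).$$

Subtracting the conditional mean given $x_1$ on this event yields $\liminf Pg_i^2/\|\delta_i\|^2\ge v^\top\Sigma v>0$, a contradiction. The bound for $f$ follows from the triangle inequality and $\phi_\star\ge C_0^{-1}$.

The functions $g_{\theta,f}$ are uniformly bounded and Lipschitz on $\{\|z\|\le R\}$. Partition this set into $O(\delta^{-d})$ pieces of diameter at most $\delta$. Each piece $A$ satisfies $E|P_n[\varepsilon I(z\in A)]|\le Cn^{-1/2}$, by orthogonality or by (A.1). Taking $\delta=n^{-1/(2d+2)}$ gives

$$\sup|P_n[\varepsilon g]|=O_P(\delta+\delta^{-d}n^{-1/2})=o_P(\iota).$$

In the same way, $\sup|(P_n-P)g^2|=o_P(\iota)$ under (M). Under (E) it is $o_P(1)$, by the ergodic theorem with $\delta$ fixed and small.

The criterion at $(\theta,f)$ minus its value at the truth equals $P_ng^2-2P_n[\varepsilon g]$. Hence, with probability tending to one, the truth lies in $\mathcal C$ and $\sup_{\mathcal C}P_ng^2\le2\iota$. Now use (B.2) and the bound $\|f-f_\star\|_\infty\le C\|f-f_\star\|_2^{2/(r+2)}$ for bounded Lipschitz functions. This proves the claims about $\hat\rho$. Compactness in $C^1$ gives the claim about $G$. ∎

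**Proof of Lemma A6.** We work with one coordinate. Maxima are over $\theta\in\mathbb G_T$.

Under (M), let $\chi_t$ stack $I_t(\theta)\psi_L(z_t\theta)$, the same vector multiplied by the relevant regressor, and $u_t$. Then $\|\chi_t\|\le C2^{Lr/2}$. Each of $w-I(\theta)c^{(k)}$, $\gamma$ and $\gamma-u$ has the form $\chi^\top\beta$ with $\|\beta\|\le C$. The vector $\beta$ is determined at least $n$ periods before the block on which it is used. Thus Lemma A2 applies with $A=\Phi\chi^\top$, $\chi^\top$ or $\varepsilon\chi^\top$.

(1). Under (E), Lemmas 2.1, 2.2 and 3.1 bound the quantity, with probability tending to one, by

$$C\hat\rho^{1-\tau/p}(T\eta)^{-1/2}+C2^{-Lp}=C\sqrt{\eta/T}+o(T^{-1/2})=o_P(T^{-1/2}).$$

Under (M), use Lemma A2 with $\lambda=T^{-1/2}\log^3T$. Each $\xi_k$, and also $(P_{\mathcal S}-P)[\gamma\Phi]$, exceeds $\lambda$ in norm with probability $O(\log^{-4}T)$. As $k$ and $\theta$ vary, there are $O(\log^2T)$ such events. Lemma 2.3 and (2.2) give

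$$\max\|P_{\mathcal S}[\gamma\Phi]\|=O_P(T^{-1/2}\log^4T),\qquad\max\|e_K\|_2=o_P(1). \tag{B.3}$$

The claim follows from Lemma 2.1 and $\hat\rho=O_P(T^{-\kappa})$.

(2). Let $\mu$ be the relevant coordinate of $m_\star^\top\nabla f_\star$, and fix $\epsilon\in(0,1)$. Average $\mu$ over the cubes of a fixed, sufficiently fine level to obtain $c^\circ$ with $|c^\circ|\le B$ and $\|c^\circ-\mu\|_2\le\epsilon$. Put $\gamma_t^\circ=w_t-I_t(\theta)c^\circ(z_t\theta)$. Then

$$\max\|\hat\mu_\theta-c^\circ\|_2\le\epsilon+o_P(1),\qquad\max\,(P_{\mathcal T}+P)(\gamma^\circ-u)^2\le C\epsilon^2+o_P(1). \tag{B.4}$$

The first bound follows from Assumption 2.2 and Lemma 3.1. For the second, replace $G$ by $\nabla f_\star$, at a uniform cost of $o_P(1)$. On $\{J_t=1\}$, $x_t$ almost surely avoids the faces of the fixed cubes. So, as $\theta\to\theta_\star$, the resulting bounded difference converges almost surely to $I_t(\theta_\star)(\mu-c^\circ)(x_t)$. Apply dominated convergence and the ergodic theorem to its squared supremum over the net points in a small fixed neighborhood of $\theta_\star$.

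Put $\Delta_t=\gamma_t^\circ-\gamma_t$. Since $\epsilon$ is arbitrary, it remains to show that $\max P_{\mathcal T}\Delta^2\le C\epsilon+o_P(1)$.

*Case (E).* Here $\Delta_t=I_t(\theta)(c_t-c^\circ)(z_t\theta)$, and $c^\circ$ is a fixed linear combination of entries of $\Phi$. Lemma 2.2 gives

$$P_{\mathcal T}\Delta^2=P_{\mathcal T}[\gamma^\circ\Delta]-P_{\mathcal T}[\gamma\Delta]\le P_{\mathcal T}[\gamma^\circ\Delta]+C\eta+C_\epsilon(T\eta)^{-1/2}.$$

The last two terms are $o_P(1)$, because $\iota\le\eta=o_P(1)$.

Write $\gamma_t^\circ\Delta_t=g_t(z_t)$, setting $c_t=0$ before $\mathcal T$. The random function $g_t$ is bounded and $\mathcal F_{t-1}$-measurable. It satisfies

$$\sup_z|g_{t+1}-g_t|\le C\eta,\qquad|Pg_t|\le C\|\hat\mu_\theta-c^\circ\|_2.$$

Replace $g_t$ by $g_t'=g_{t-k_0+1}$, at a cost of $Ck_0\eta$. Let $q_t$ be the density in Lemma A3 for $Y=1$, so that $Eq_t=1$ and $Pq_t=1$. Then

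$$g_t'(z_t)=\{g_t'(z_t)-P[g_t'q_t]\}+P[g_t'(q_t-1)]+Pg_t'.$$

The first terms are bounded, have mean zero, and are orthogonal at lags of at least $k_0$. Their average has variance $O(1/T)$, so its maximum over $\mathbb G_T$ is $o_P(1)$.

For the second terms, split $\mathcal T$ into runs of length $k$ and freeze $g_t'$ on each run. Their average is at most $C(k\eta+k/T+Z_k)$ in absolute value, where $Z_k$ is the average of $P|k^{-1}\sum_{t\in\text{run}}q_t-1|$ over complete runs. The variable $Z_k$ does not depend on $\theta$. By Lemma A3, $EZ_k\to0$ as $k\to\infty$, uniformly in $T$. Letting $T\to\infty$ and then $k\to\infty$ shows that this part is uniformly $o_P(1)$.

The third terms are at most $C\epsilon+o_P(1)$ by (B.4).

*Case (M).* For large $T$ we have $\hat c-c^\circ\in\mathbb V_L$, so

$$\int(\hat c-c^\circ)^2\phi_\theta=\int(\hat\mu_\theta-c^\circ)(\hat c-c^\circ)\phi_\theta-\int e_K(\hat c-c^\circ).$$

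By (B.3) and (B.4), $\max\|\hat c-c^\circ\|_2\le C\epsilon+o_P(1)$.

Let $v$ equal the supremum of $(\hat c-c^\circ)^2$ on each level-$L$ cube. Then $v\in\mathbb V_L$ is bounded, and (2.1) gives $P[I(\theta)v]\le C\|\hat c-c^\circ\|_2^2$. Lemma A2 gives $\max|(P_{\mathcal T}-P)[I(\theta)v]|=o_P(1)$. Since $\Delta^2\le I(\theta)v$, the claim follows. The same bounds show that

$$\max P(\gamma-u)^2=o_P(1). \tag{B.5}$$

(3) and (4). Under (E), $\gamma_t$ is bounded and $\sigma(\mathcal F_{t-1},z_t)$-measurable, so the sums are martingales. Chebyshev's inequality gives (3). For every $A>0$,

$$T\,E\{P_{\mathcal S}[(\gamma-u)\varepsilon]\}^2\le CA^2EP_{\mathcal T}(\gamma-u)^2+CE[\varepsilon_1^2I(|\varepsilon_1|>A)].$$

This and (2) give (4).

Under (M), we have $P[\varepsilon\chi]=0$ and $\Lambda(\gamma\varepsilon)\le C$, so Lemma A2 gives (3). By (B.5), $Q_{(\gamma-u)\varepsilon}(v)\to_P0$ for each $v>0$, and this quantile function is dominated by $CQ_\varepsilon$. Hence $E\Lambda((\gamma-u)\varepsilon)\to0$, and Lemma A2 gives (4). ∎

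**Proof of Theorem 3.1.**

(1). Put $\delta=\theta-\theta_\star$. Uniformly on $\{J_t=1\}$,

$$y_t-\tilde f(z_t\theta)=\varepsilon_t+(f_\star-\tilde f)(z_t\theta)-\nabla f_\star(x_t)^\top z_t\delta+o(\|\delta\|).$$

By Lemma A6.2 and ergodicity, both $P_{\mathcal T}[\gamma\gamma^\top]$ and $P_{\mathcal S}[\gamma_t\nabla f_\star(x_t)^\top z_t]$ converge in probability to $\Sigma$, uniformly on $\mathbb G_T$. Moreover,

$$\delta-(\Sigma+\Xi_\star)^{-1}\Sigma\delta=\Xi_\star\delta=O(\|\delta\|^2).$$

With Lemma A6.1, we obtain uniformly on $\mathbb G_T$

$$\mathcal M_{\mathcal S}(\theta)-\theta_\star=\{(\Sigma+\Xi_\star)^{-1}+o_P(1)\}P_{\mathcal S}[\gamma(\theta)\varepsilon]+o_P(\|\delta\|+T^{-1/2}). \tag{B.6}$$

We next show that $\check\theta$ is root-$T$ consistent. Choose nonrandom $j_T\to\infty$ with $\Pr(i_0\ge j_T)\to1$. Let $\mathbb G_T$ contain the points of $\Theta_i$ within $3\cdot2^{-i}$ of $\theta_\star$, for $j_T\le i\le i_1$. Each level contributes at most $7^d$ points.

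Fix an integer $j$. Apply Lemma A6.3 at level $i$ with $\lambda$ a small multiple of $2^{-i}$, and sum the resulting geometric series. By (B.6), with probability at least $1-C4^{-j}-o(1)$, all these points at levels $i\le i_1-j$ satisfy $\|\mathcal M_{\mathcal T}(\theta)-\theta_\star\|\le2^{-i-1}$.

By Lemma 3.1, $\|\theta^{(i_0)}-\theta_\star\|\le3\cdot2^{-i_0}$ with probability tending to one. Also $i_0\le i_1-j$ for large $T$, since $\hat\rho\ge\iota$. Rounding satisfies

$$\|\theta^{(i+1)}-\theta_\star\|\le2\|\mathcal M_{\mathcal T}(\theta^{(i)})-\theta_\star\|+2^{-i-1}.$$

On these events, induction gives $\|\theta^{(i)}-\theta_\star\|\le3\cdot2^{-i}$ up to $i=i_1-j$.

For each $A$, the remaining levels contain a bounded number of points within $AT^{-1/2}$ of $\theta_\star$. On those points, (B.6) is $O_P(T^{-1/2})$. Applying this $j$ times shows that

$$\lim_{A\to\infty}\limsup_T\Pr(\|\check\theta-\theta_\star\|>AT^{-1/2})\le C4^{-j}.$$

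Since $j$ is arbitrary, $\check\theta-\theta_\star=O_P(T^{-1/2})$.

Thus, with probability arbitrarily close to one, $\check\theta$ lies in a nonrandom set of bounded cardinality within $O(T^{-1/2})$ of $\theta_\star$. Equation (B.6) and Lemma A6.4 therefore hold at $\check\theta$. Because $(\Sigma+\Xi_\star)^{-1}u_t=\Sigma^+u_t$,

$$\mathcal M_{\mathcal S}(\check\theta)-\theta_\star=\Sigma^+P_{\mathcal S}[u\varepsilon]+o_P(T^{-1/2}). \tag{B.7}$$

Projection on $\Theta$ has derivative $\mathbf I_d-\Xi_\star$ at $\theta_\star$, which leaves the leading term unchanged. The sum of $u_t\varepsilon_t$ over $t\notin\mathcal T$ has variance $o(T)$. This proves the expansion.

Each linear combination of $u_t\varepsilon_t$ satisfies the functional central limit theorem. Under (E), this is the theorem for stationary ergodic square integrable martingale differences (Billingsley, 1968, Theorem 23.1). Under (M), it is the theorem of Doukhan et al. (1994) for stationary centered sequences with $\Lambda<\infty$. The Cramér–Wold device completes part 1.

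(2). First replace $\check\theta$ by a nonrandom sequence $\theta=\theta_T=\theta_\star+O(T^{-1/2})$. Draw $x$ uniformly from $\mathbb W$, independently of the data. In this proof, stochastic orders refer to their joint law. Let $U$ be the level-$l$ cube containing $x$, let $\psi_U$ list its basis functions, and put $v=\phi_\star\sigma_\star^2$.

*Linearization.* Apply Lemma A4 to the entries of $|U|I(\theta)\psi_U\psi_U^\top$, with $Y=1$ and $Y=\varepsilon^2$. Together with Assumption 2.2 and the $L^1$ convergence of local averages, it gives

$$\hat M:=P_T[I(\theta)\psi_U\psi_U^\top]\to\phi_\star(x)\mathbf I,\qquad P_T[I(\theta)\varepsilon^2\psi_U\psi_U^\top]\to v(x)\mathbf I\qquad\text{in }L^1. \tag{B.8}$$

On $U$, the function $f_\star$ is a polynomial plus a remainder of size $O(h^p)$. When $\|\hat M-\phi_\star(x)\mathbf I\|\le1/(2C_0)$, the Cauchy–Schwarz inequality and (2.1) show that this remainder contributes at most $Ch^p$ to $\hat f(x)-f_\star(x)$. Let $c_{\rm bias}(x)$ be this contribution on that event, and zero otherwise. In the same way, $f_\star(x_t)-f_\star(z_t\theta)$ contributes $O_P(T^{-1/2})=o_P(s_T(x))$.

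Next, $\sqrt TP_T[I(\theta)\varepsilon\psi_U]=O_P(1)$. This follows from orthogonality or (A.1), applied to the vector $(|U|^{1/2}I(\theta)\varepsilon\psi_U)_U$. The standardized error therefore equals $Z(x)/\sqrt{v(x)}+o_P(1)$, where

$$Z(x)=\sum_tX_t(x),\qquad X_t(x)=\frac{I_t(\theta)\varepsilon_t\,\psi_l(x)^\top\psi_l(z_t\theta)}{\sqrt T\,\|\psi_l(x)\|}.$$

Note that $|X_t(x)|\le C(Th^r)^{-1/2}|\varepsilon_t|J_tI(z_t\theta\in U)$.

*Two points.* We verify the conditions of Lemma A5 for $\lambda X_t(x)+\lambda'X_t(x')$, in measure with respect to $(x,x')$. Distinct points eventually lie in different cubes, so (B.8) gives the first condition. The second follows from

$$\int\sum_tE[X_t(x)^2(|X_t(x)|\wedge1)]\,dx\le CE\big[\varepsilon_1^2\{1\wedge|\varepsilon_1|(Th^r)^{-1/2}\}\big]\to0.$$

The third sum is zero under (E). Under (M), let each of $Y_t$ and $Y_t'$ be one of $X_t(x)$ and $X_t(x')$. As elements of $L^2(\mathbb W^2)$, they have mean zero and norm at most $C|\varepsilon_t|/\sqrt T$. By Lemma A1,

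$$T\iint E\big|Y_0E[Y_k'|\mathcal F_0]\big|=T\,E\big\langle|Y_0|\operatorname{sgn}E[Y_k'|\mathcal F_0],\,Y_k'\big\rangle\le C\int_0^{\alpha(k)}Q_\varepsilon^2 .$$

This bound is summable in $k$. For fixed $k\ge1$, the left side is also at most

$$CE\big[|\varepsilon_0\varepsilon_k|\{h^r+I(\|x_0-x_k\|\le Ch+CT^{-1/2})\}\big]\to0.$$

Dominated convergence gives the third condition. Hence every subsequence has a further subsequence along which $(Z(x),Z(x'))\to_DN(0,\operatorname{diag}\{v(x),v(x')\})$ for almost all $(x,x')$.

*Joint convergence.* We use the two-copy argument of Hoeffding (1952). Put $\Gamma(x)=\exp\{\mathrm i\lambda Z(x)/\sqrt{v(x)}\}-e^{-\lambda^2/2}$. Let $\xi$ be any function of the data with $|\xi|\le1$. Choosing suitable nonrandom phases $|e(x)|=1$, we get

$$\int|E[\xi\Gamma(x)]|\,dx=E\Big[\xi\int e(x)\Gamma(x)\,dx\Big]\le\Big(\iint\big|E[\Gamma(x)\overline{\Gamma(x')}]\big|\Big)^{1/2}\to0 .$$

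Take $\xi=I(\check\theta=\theta_T)\exp\{\mathrm i\ell^\top\sqrt T(\hat\theta-\theta_\star)\}$. Sum over the boundedly many $\theta_T\in\Theta_{i_1}$ within $AT^{-1/2}$ of $\theta_\star$, and then let $A\to\infty$. By part 1, the characteristic function of the vector in the theorem converges to the stated Gaussian one in $L^1(dx)$, for every $(\ell,\lambda)$.

Integrate the absolute difference of the two characteristic functions against a Gaussian density in $(\ell,\lambda)$. Markov's inequality gives sets $\mathbb W_T$, with $|\mathbb W\setminus\mathbb W_T|\to0$, on which this integral tends to zero uniformly. Lévy's continuity theorem, applied along almost everywhere convergent subsequences, completes the proof. ∎

**Proof of Corollary 3.1.** By (B.7) and the functional central limit theorem, the variables $\sqrt{T/M}\,\ell^\top\{\mathcal M_{\mathcal S_j}(\check\theta)-\theta_\star\}$ converge jointly to independent $N(0,\ell^\top V\ell)$ variables. Their average is $\sqrt{T/M}\,\ell^\top(\hat\theta-\theta_\star)+o_P(1)$. Apply the continuous mapping theorem. ∎

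**Proof of Theorem 4.1.** We combine chaining with the $\ell^q$ potentials of online learning (Cesa-Bianchi and Lugosi, 2006). Let $\mathscr C$ bound the first derivatives of the functions in $\mathscr H$. Let $\Phi^{(0)}$ be the feature map of Definition 2.2 with $\vartheta=1$, $\tau=r$ and $L=\lceil\log_2T\rceil$.

For $j\ge0$, choose a uniform $2^{-j}$-net $\mathscr N_j$ of $\mathscr H-\mathscr H$ on $\mathbb W$ that contains $0$ and has $\log|\mathscr N_j|\le C2^{j\varkappa}$. For $1\le j\le L$, let $\Phi^{(j)}$ list the functions $2^j(g-g')$ with $g\in\mathscr N_j$, $g'\in\mathscr N_{j-1}$ and $\|g-g'\|_\infty\le3\cdot2^{-j}$. Choose $q_j\asymp2^{j\varkappa}$ to be at least $2$ and at least the logarithm of the length of $\Phi^{(j)}$. Then $\|\Phi^{(j)}(x)\|_{\ell^{q_j}}\le3e$.

Let $\Phi=(\Phi^{(j)})_{j=0}^L$. In (2.3), use $c_t(x)=[\eta\nabla\Psi(D_{t-1})^\top\Phi(x)]_B$, where

$$\Psi(D)=\frac12\|D^{(0)}\|^2+\frac12\sum_{j=1}^L\frac{\|D^{(j)}\|^2_{\ell^{q_j}}}{j^2q_j},\qquad\eta=\hat\rho^{(2-\varkappa)/3}.$$

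For $q\ge2$, the gradient of $\frac12\|\cdot\|_{\ell^q}^2$ is $(q-1)$-Lipschitz from $\ell^q$ to its dual. Since $\sum_jj^{-2}<\infty$,

$$|\{\nabla\Psi(D+\gamma\Phi(x))-\nabla\Psi(D)\}^\top\Phi(x')|\le C|\gamma|.$$

Thus (B.1) and the last two claims of Lemma 2.2 remain valid, and $\Psi(D_t)\le CT/\eta$.

Suppose that $g=f_\star-\tilde f$ has $\|g\|_\infty\le\hat\rho$. Choose $g_j\in\mathscr N_j$ within $2^{-j}$ of $g$, with $g_j=0$ whenever $2^{-j}\ge\hat\rho$. Telescoping gives

$$\Big|\sum_{t\in\mathcal S}\gamma_tg(z_t\theta)\Big|\le C+C\sqrt{T/\eta}\sum_{j:\,2^{-j}<\hat\rho}j\,2^{-j(1-\varkappa/2)}\le C+C\sqrt{T\eta}.$$

This proves Lemma A6.1. Under (E), the other arguments for Theorem 3.1.1 and Corollary 3.1 use only compactness of $\mathscr H$ in $C^1$, the bounds $\iota\le\eta=o_P(1)$, and Lemma 2.2 with $D^{(0)}$ in place of $D$. They apply unchanged. ∎

**Proof of Theorem 4.2.** In every example, the regressors have a uniform density and the link has positive partial derivatives. Assumption 2 follows: comparing gradients identifies $\theta_\star$, and the tangential regressors have a nonsingular conditional covariance given the index.

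As in Ritov and Bickel (1990), we pass from a prior to one fixed model. By Fatou's lemma, if the prior-averaged probability of an error is at least $c$ for infinitely many $T$, then some fixed model has error probability with limit superior at least $c$.

(1). View $[-1,1)^2$ as a torus, and let $z_t=z_0+t\omega$ with $z_0$ uniform. Draw $\theta_\star=(\cos\varphi,\sin\varphi)^\top$ with $\varphi$ uniform on $[0,1]$. Independently, draw

$$f_\star(x)=x+\sum_{k\ge0}a_k\xi_kx^k,$$

where the $\xi_k$ are i.i.d. uniform on $[-1,1]$. Take $a_k>0$ so small that $f_\star$ is always entire, lies in $\mathscr H$, and has $f_\star'\ge1/2$ on $[-2,2]$. Let $\pi_T(\omega)$ be the infimum of the prior-averaged probability that $\|\bar\theta-\theta_\star\|>\sqrt{\rho_T}$, over estimators $\bar\theta$ based on $(z_0,y_1,\ldots,y_T)$.

Suppose $\omega$ is rational, with orbit length $N$. Every sample is then a randomization of $(z_0,(f_\star(z_t\theta_\star))_{t\le N})$. The $N$ indices are almost surely distinct. By the Vandermonde determinant in $\xi_0,\ldots,\xi_{N-1}$, the $N$ function values have a Lebesgue density given $(z_0,\varphi)$. The posterior law of $\varphi$ given this noiseless information therefore has a density. Its largest mass on an interval of shrinking length tends to zero, so $\pi_T(\omega)\to1$.

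For fixed $T$, the law of $(\theta_\star,z_0,y_1,\ldots,y_T)$ is continuous in $\omega$ in total variation, by Gaussianity and dominated convergence. Hence $\pi_T$ is continuous, and each set $\bigcup_{T\ge j}\{\pi_T>1/2\}$ is open and dense. The ergodic rotations form a dense $G_\delta$ set. Baire's theorem gives an ergodic $\omega$ with $\pi_T(\omega)>1/2$ infinitely often. Since $\sqrt{\rho_T}/\rho_T\to\infty$, part 1 follows.

For the other two parts we use rarely refreshed chains, in the spirit of the examples of Doukhan et al. (1994). Let $(s_{jt})_t$, $j\ge1$, be independent stationary Markov chains on $\{0,1\}$. At each step, chain $j$ is redrawn from the Bernoulli$(2^{-j})$ law with probability $2^{-j/b}$, and otherwise keeps its value. Absolute regularity coefficients dominate $\alpha(k)$ and are subadditive over independent processes. Thus the chains, together with any independent i.i.d. sequences, satisfy

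$$\alpha(k)\le\sum_j2^{1-j}\exp(-k2^{-j/b})\le Ck^{-b}.$$

A union bound also gives

$$\Pr(s_{it}=1\text{ for some }i\ge j,\ 1\le t\le T)\le2^{1-j}(1+T2^{-j/b}). \tag{B.9}$$

(2). Let $z_t$ be i.i.d. uniform and $e_t$ i.i.d. $N(0,1)$, independent of each other and of the chains. Put $\delta_j=\frac12j^{-2}2^{-j(1+\nu)/(2+\nu)}$. For bits $\omega_i\in\{0,1\}$, let $\theta^j$ be the unit vector with angle $\sum_{i\le j}\omega_i\delta_i$. Set

$$y_t=z_t\theta^0+e_t+\sum_{j\ge1}2^js_{jt}\,z_t(\theta^j-\theta^{j-1}).$$

Then $E[y_t|z_t]=z_t\theta_\star$ with $\theta_\star=\lim_j\theta^j$. Minkowski's inequality gives the moment bound.

Give the bits a fair i.i.d. prior, and take $T_j=\lfloor2^{j(1+1/b)}/16\rfloor$. For $j\ge4$, the event in (B.9) has probability at most $1/4$. Outside that event, the sample does not depend on $\omega_j$. Changing $\omega_j$ moves $\theta_\star$ by at least $\delta_j/2$, so every estimator errs by at least $\delta_j/4$ with probability at least $3/8$. Finally, $\sqrt{T_j}\,\delta_j\to\infty$ because $b<(2+\nu)/\nu$.

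(3). Let $j_t=\max\{j:s_{jt}=1\}$, with $j_t=0$ if there is no such $j$. Put $\bar F(j)=\Pr(j_1>j)\ge2^{-j-1}$. Using independent randomization at each date, draw $Y_t$ uniformly from $[\bar F(j_t),\bar F(j_t-1)]$. Then $Y_t$ is uniform on $[0,1]$, and $Y_t\le2^{-j}$ implies $j_t\ge j-1$.

Draw $x_t$ uniformly from the boundary of $[-\sqrt{Y_t},\sqrt{Y_t}]^2$, so that it is marginally uniform on $[-1,1]^2$. Use its coordinates as the first regressors of the two groups, and take the other two regressors i.i.d. uniform. Let $\theta_{\star j}=(1,0)^\top$, let $f_\star$ be the sum of its arguments, and use independent $N(0,1)$ errors. Both (E) and (M) hold, and the indices have no ties.

By (B.9), the probability that some $x_t$ lies in $[-2h,2h]^2$ is at most $C(h^2+Th^{2+2/b})$. For $h\asymp T^{-1/(2+1/b)}$, this tends to zero while $Th^2\to\infty$. Since $\check\theta-\theta_\star=o_P(h)$, the cube containing $0$ holds no observation with probability tending to one. On that event $\hat f(0)=0$. ∎
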